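# Regression Under Arbitrary Bounded Noise with a Randomly Shifted Input: a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar regression parameter is estimated under an arbitrary noise bounded by a known constant $C$. The input is any known non-constant periodic waveform. Its only random feature is a uniformly distributed shift, independent of the noise. A convex estimation algorithm is constructed whose error, at any fixed confidence level, is $O(C/I)$. Here $I=(\sum_k k^{-1/3}c_k^{2/3})^{3/2}$, and $c_1\ge c_2\ge\dots$ are the amplitudes of the non-constant harmonics of the input. No condition on the spectrum is needed.

For centered waveforms whose amplitudes decrease with frequency, no algorithm and no other randomization of the Fourier phases gives a better order. We also find the optimal order of accuracy for bounded inputs with at most $S$ switches in $n$ steps. At a fixed confidence level of at least $7/8$ it is $C/\sqrt{S\ln^3(en/S)}$. A further consequence is a discrepancy bound for translates of an arbitrary function, which contains the recent lower bound in Tusnády's problem.

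## 1 Introduction

If the observation noise is only known to be bounded, a bounded deterministic input cannot identify a regression parameter, because the noise may copy the signal. The remedy goes back to Fisher [1] and consists in randomizing the input. Goldenshluger and Polyak [2] and Granichin [3], [4] proved that independent random inputs give consistent estimates under biased, correlated and non-random noise.

These results use a new random input at every step. In practice the shape of a test signal, its spectrum or its number of switches is often prescribed. So it is important to know what accuracy a given signal provides under arbitrary bounded noise, and how much randomness is needed to reach it.

We show that one random shift of any waveform $g$ gives an error of order at most $C/I(g)$, where

$$
I(g)=\Big(\sum_{k\ge1}k^{-1/3}c_k^{2/3}\Big)^{3/2}. \tag{1}
$$

For centered waveforms with decreasing amplitudes this order is optimal, and $I(g)\to\infty$ is necessary and sufficient for uniformly consistent estimation from one period. Linear algorithms are governed by the smaller quantity $\sum c_k$. They can be inconsistent in mean square when the new algorithm is consistent.

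The closest earlier work concerns step functions. Averages of an arbitrary bounded sequence can be predicted at a random time [5], [6]. Multiscale noise that hides rare switches was used for bandit problems in [7]. In the same setting, Gan [8] gained a logarithmic factor by giving greater weight to observations near random switching times. Bairaktari, Dahl and Larsen [9] proved that noise of size $\ln^{3/2}n$ is necessary to hide all unit steps in the sense of differential privacy; see also [10].

The corresponding exponents for boxes were then established in Tusnády's problem [11], [12], [13] and in the small ball problem for the Brownian sheet [14], whose planar case is due to Talagrand [15]. For translates of a general function, the available tool has been the factorization norm [16], [17], which equals the sum of the Fourier amplitudes.

The main contribution of this paper is the bound (1) for every waveform, with no tree or product structure assumed. The idea of telescoping maxima of the noise across scales is taken from [9]. Here maxima over subtrees are replaced by penalized maxima over probability measures, with penalties built from the spectrum of the input. The resulting estimation criterion is convex.

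## 2 Problem statement and assumptions

Let $G$ be a finite abelian group of order $n\ge2$. The main case is $G=\mathbf Z_n$, one period of discrete time. Consider the model

$$
y_t=\phi_t\theta_*+v_t,\qquad t\in G. \tag{2}
$$

The parameter $\theta_*\in\mathbf R$ is to be estimated from the outputs $y_t$ and the inputs $\phi_t$. Write $z^\tau(t)=z(t-\tau)$. We use the following assumptions.

**(A)** $\phi=g^\tau$, where $g$ is a known non-constant real function and $\tau$ is uniform on $G$.

**(B)** The noise $v$ is independent of $\tau$, and $|v_t|\le C$ for a known $C>0$. In particular, $v$ may be any non-random sequence with this bound.

For an experiment with $N$ periods of the form (2), these assumptions are replaced by the following one.

**(C)** The input in period $i$ is $\varepsilon_i g^{\tau_i}$. The pair $(\varepsilon_i,\tau_i)$ is uniform on $\{\pm1\}\times G$. It is independent of the collection formed by the earlier pairs and the noise in periods $1,\dots,i$. The noise is bounded by $C$.

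Thus the noise may react to the inputs of earlier periods. Unlike in [3], it may not react within the current period, and the parameter does not fluctuate. Some restriction on reaction is necessary. For a step input, adding $-\theta_*\phi_{t-1}$ to the noise erases the signal everywhere except at the first instant and at the switch.

Let $\mu$ be the uniform probability on $G$, and let $\|\cdot\|_q$ be the norm of $L^q(\mu)$. For a function $z$, a measure $m$ and a character $\chi$, put

$$
m(z)=\sum_t m(t)z(t),\qquad \hat z(\chi)=\mu(z\bar\chi),\qquad \hat m(\chi)=m(\bar\chi).
$$

Number the characters so that $\chi_0=1$ and the amplitudes $c_k=|\hat g(\chi_k)|$, $1\le k<n$, are non-increasing. Put $c_k=0$ for $k\ge n$. This defines $I(g)$ in (1). The letter $K$ denotes positive absolute constants, which may change from line to line.

## 3 Estimation algorithms

We first construct an estimate from one period. For $j\ge0$ put

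$$
d_j=2^j,\qquad b_j=c_{2d_j-1},\qquad s_j=d_jb_j .
$$

Let $\mathcal D$ be the set of those $j$ for which $s_i\le2^{|i-j|/4}s_j$ for all $i\ge0$. This set is finite and non-empty. For $j\in\mathcal D$ we have $b_j>0$, and hence $2d_j\le n$. Put

$$
Z=\sum_{j\in\mathcal D}s_j^{2/3},\qquad p_j=s_j^{2/3}/Z .
$$

For $j\in\mathcal D$ define the functions

$$
\psi_j=\frac1{d_j}\sum_{k=d_j}^{2d_j-1}\frac{\hat g(\chi_k)}{c_k}\chi_k,\qquad
h_j=\sum_{k\ge d_j}\hat g(\chi_k)\chi_k,\qquad
f_j=\frac{\operatorname{Re}(h_j\bar\psi_j)}{b_j}.
$$

Let $r_j(\chi)$ be the number of pairs $0\le k,l<2d_j$ with $\chi_k\bar\chi_l=\chi$, and let $\omega(x)=x^{3/2}+x^{5/2}$. Introduce weights and quadratic forms by

$$
\alpha_j(\chi)=\omega\Big(\frac{|\hat g(\chi)|}{b_j}\Big)+|\hat f_j(\chi)|^2+\frac{r_j(\chi)}{d_j}, \tag{3}
$$

$$
A_j(m)=\sum_{\chi\ne1}\alpha_j(\chi)|\hat m(\chi)|^2,\qquad
Q_j=\lambda\sum_{i\in\mathcal D,\ i\le j}p_iA_i ,
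$$

where $\lambda>0$ is a regularization parameter. Finally, put

$$
F_j(z)=\max_{\nu}\big\{(\nu-\mu)(z)-Q_j(\nu-\mu)\big\},\qquad
W(z)=\sum_{j\in\mathcal D}\frac{\sqrt{p_j}}{b_j}F_j(z),
$$

where $\nu$ runs over the probability measures on $G$. The estimate is

$$
\hat\theta=\text{the midpoint of the set of minimizers of }\ \theta\mapsto W(y-\theta\phi). \tag{4}
$$

Each $F_j$ is convex and differs from $\max z-\mu(z)$ by a bounded amount. Since $\phi$ is non-constant, the minimizers form a non-empty compact interval. One evaluation of $W$ requires at most $\log_2n$ concave quadratic programs.

**Theorem 1.** *There is an absolute constant $K_0$ with the following property. Let Assumptions* **(A)** *and* **(B)** *hold, let $0<\delta<1$, and take $\lambda=K_0C\delta^{-4}$.* **Then** *the estimate (4) satisfies, with probability at least $1-\delta$,*

$$
|\hat\theta-\theta_*|\le K\delta^{-7}\,\frac{C}{I(g)} . \tag{5}
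$$

Next we combine several periods. In period $i$ compute the estimate $\theta_i$ by (4), with the value of $\lambda$ that corresponds to $\delta_0=2^{-32}$. Let $\rho$ be the right side of (5) at $\delta_0$. Following Huber [18], let $\hat\theta_N$ be any root of

$$
\sum_{i=1}^N\operatorname{clip}(\theta_i-\theta)=0,\qquad
\operatorname{clip}(x)=\max\{-4\rho,\min\{4\rho,x\}\}. \tag{6}
$$

**Theorem 2.** *Let Assumption* **(C)** *hold and let $64^{-N}\le\delta\le1/8$.* **Then** *with probability at least $1-\delta$,*

$$
|\hat\theta_N-\theta_*|\le K\frac{C}{I(g)}\sqrt{\frac{\ln(1/\delta)}N}.
$$

For the converse let $G=\mathbf Z_n$, and index the characters by their frequencies $-n/2<k\le n/2$. Put

$$
\mathcal E_0=|\hat g(0)|^2,\qquad
\mathcal E_j=\sum_{2^{j-1}\le|k|<2^j}|\hat g(k)|^2\quad(j\ge1),\qquad
J(g)=\Big(\sum_{j\ge0}(2^j\mathcal E_j)^{1/3}\Big)^{3/2}.
$$

Call $g$ *low-pass* if $\hat g(0)=0$ and $|\hat g(k)|$ is non-increasing for $1\le k\le n/2$.

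**Theorem 3.** *Let the inputs $\phi^{(1)},\dots,\phi^{(N)}$ be drawn in advance from any joint distribution such that $|\widehat{\phi^{(i)}}(k)|\le|\hat g(k)|$ for all $i,k$. Let $64^{-N}\le\delta\le1/8$.* **Then** *for every estimate there are a parameter $\theta_*$ and a non-random noise bounded by $C$ for which, with probability greater than $\delta$, the error is at least*

$$
\frac{C}{KJ(g)}\sqrt{\frac{\ln(1/\delta)}N}.
$$

*If $g$ is low-pass, then $J(g)\le KI(g)$.*

For low-pass waveforms, Theorem 2 is therefore optimal in $g$, $N$ and $\delta$, up to an absolute constant. Taking $N=1$ in Theorem 3, and letting $\delta\to0$ slowly in Theorem 1, gives a criterion for consistency.

**Corollary.** *Fix $C$, and observe one period of a low-pass waveform $g_n$ under* **(A)** *and* **(B)**. *Estimates converging in probability, uniformly over the parameter and the noise, exist if and only if $I(g_n)\to\infty$.*

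**Remark 1.** Let $g$ be centered. A linear estimate $m_\tau(y)$ whose risk is bounded in $\theta_*$ must satisfy $m_\tau(g^\tau)=1$. Hence $\sum c_k|\hat m_\tau(\chi_k)|\ge1$.

Take the noise $C\operatorname{Re}(e^{iu}\chi_k)$, with $u$ uniform on $[0,2\pi]$ and $k$ drawn with probability proportional to $c_k$. The Cauchy–Schwarz inequality gives a mean square error of at least $C^2/(2(\sum c_k)^2)$. Since $kc_k\le I(g)$, we always have $\sum c_k\le I(g)$.

**Remark 2.** For odd $n$, the amplitudes of any centered waveform on $\mathbf Z_n$ can be rearranged into those of a low-pass waveform. So (1) is the best order that depends only on the list of amplitudes.

Special arrangements can do better. Let $G=\{\pm1\}^r$ and $g=t_1+\dots+t_r$, so that $I(g)\asymp r$. Choose a function $v^0$ bounded by $C$ that has the same Fourier coefficients as $y$ outside $\{t_1,\dots,t_r\}$, using only those coefficients. Then $v-v^0=\sum a_it_i$, where $\sum|a_i|\le2C$ and the $a_i$ do not depend on $\tau$. We observe $\theta_*+\tau_ia_i$. The proof of Theorem 2, with $\rho=8C/r$, gives an error of order $Cr^{-3/2}$.

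## 4 Proofs

For a function $z$, a real signed measure $m$ and a non-negative measure $\nu$, none depending on $\tau$, we have

$$
\mathrm E|m(z^\tau)|^2=\sum_\chi|\hat z(\chi)|^2|\hat m(\chi)|^2,\qquad
\mathrm E\,\nu(|z^\tau|^q)=\nu(G)\|z\|_q^q. \tag{7}
$$

Also $\alpha_j(\bar\chi)=\alpha_j(\chi)$. Therefore $Q_j(m)=Q_j(\operatorname{Re}m)+Q_j(\operatorname{Im}m)$ for complex measures $m$.

### Three lemmas

**Lemma 1.** *The following bounds hold.*

(a) $I(g)\le KZ^{3/2}$.

(b) *For $j\in\mathcal D$ we have $\|h_j\|_2^2\le Kd_jb_j^2$, $\|f_j\|_1\le K$, $\mu(f_j)\ge1$, and*

$$
\sum_{i\in\mathcal D,\ i\le j}p_i\sum_{k\ge d_j}\alpha_i(\chi_k)\le Kp_jd_j .
$$

(c) *For every $x>0$ we have $\sum_{j\in\mathcal D}(x/b_j)^2/\omega(x/b_j)\le K$.*

*Proof.* (a) We have $c_1=s_0$, and $c_k\le b_{i-1}$ for $d_i\le k<2d_i$, $i\ge1$. Hence $I(g)^{2/3}\le3\sum_is_i^{2/3}$.

Given $i$, choose $j$ to maximize $s_j2^{-|i-j|/4}$. The triangle inequality shows that $j\in\mathcal D$, and clearly $s_i\le2^{-|i-j|/4}s_j$. Summing a geometric series gives $\sum_is_i^{2/3}\le KZ$.

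(b) Let $j\in\mathcal D$, $i\ge j$ and $d_i\le k<2d_i$. The same bounds on $c_k$ and the definition of $\mathcal D$ give $c_k\le3\cdot2^{-3(i-j)/4}b_j$. Consequently

$$
\sum_{k\ge d_j}(c_k/b_j)^q\le Kd_j\qquad(3/2\le q\le5/2).
$$

The case $q=2$ bounds $\|h_j\|_2^2$. Since $\|\psi_j\|_\infty\le1$ and $\|\psi_j\|_2^2=1/d_j$, we get $\|f_j\|_2^2\le Kd_j$ and $\|f_j\|_1\le K$. By Parseval's identity,

$$
\mu(f_j)=\frac1{d_jb_j}\sum_{k=d_j}^{2d_j-1}c_k\ge1.
$$

Moreover $\sum_\chi r_j(\chi)=4d_j^2$. Thus $\sum_{k\ge d_j}\alpha_j(\chi_k)\le Kd_j$ for every $j\in\mathcal D$. The last claim in (b) follows because $p_id_i\le2^{-5(j-i)/6}p_jd_j$ for $i\le j$ in $\mathcal D$.

(c) For $i<j$ in $\mathcal D$ we have $b_j\le2^{-3(j-i)/4}b_i$. Also $x^2/\omega(x)\le\min\{x,1/x\}^{1/2}$. The sum is therefore bounded by two geometric series. ∎

The next lemma is a form of the leverage reweighting theorem of Cohen et al. [19]. We include a proof.

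**Lemma 2.** *Let $\nu$ be a probability on a finite set, let $H$ be a space of complex functions of dimension at most $M$, and let $0<\gamma<1$. There is a function $0\le\beta\le1$ such that $\nu'=\beta\nu$ has mass at least $1-\gamma$ and*

$$
\beta(t)|z(t)|^2\le\frac M\gamma\|z\|^2_{L^2(\nu')}\qquad(z\in H,\ t\in\operatorname{supp}\nu).
$$

*Proof.* Work on the support of $\nu$. Let $e(t)\in\mathbf C^M$ be the vector of values of a family spanning $H$. For $\kappa>0$, maximize

$$
\frac M\gamma\sum_t\nu(t)\ln\beta(t)-\ln\det R,\qquad
R=\kappa\,\mathrm{Id}+\sum_t\beta(t)\nu(t)e(t)e(t)^*,
$$

over $0<\beta\le1$. The maximum exists, because the expression tends to $-\infty$ when some $\beta(t)\to0$.

Put $\ell(t)=\beta(t)\nu(t)e(t)^*R^{-1}e(t)$. At the maximum $\ell(t)\le M\nu(t)/\gamma$, with equality where $\beta(t)<1$. Since $\sum_t\ell(t)\le M$, we obtain $\nu\{\beta<1\}\le\gamma$.

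For $z(t)=a^*e(t)$, the Cauchy–Schwarz inequality gives

$$
\beta(t)|z(t)|^2\le\frac M\gamma\,a^*Ra=\frac M\gamma\big(\kappa|a|^2+\|z\|^2_{L^2(\beta\nu)}\big).
$$

Let $\kappa\to0$ along a sequence on which $\beta$ converges. ∎

The main lemma says that a measure with a small penalty admits an inexpensive perturbation that is correlated with the input.

**Lemma 3.** *Let $j\in\mathcal D$ and $0<\gamma<1$. Let $\nu$ be a fixed probability with $A_j(\nu-\mu)\le\gamma^2$. There are real functions $u_\tau$ on $\operatorname{supp}\nu$ such that $\nu(u_\tau)=0$ and*

$$
\mathrm E\|u_\tau\|_\infty^2\le18,\qquad
\mathrm E\,Q_j(u_\tau\nu)\le\frac{K\lambda p_j}{\gamma d_j},\qquad
\mathrm E\Big(1-\frac{\nu(u_\tau g^\tau)}{b_j}\Big)_+\le K\sqrt\gamma .
$$

*Proof.* We omit the index $j$ from $d,b,\psi,h,f$. Subscripts $\nu$ and $\nu'$ indicate the corresponding complex $L^2$ spaces.

*Construction.* Write $Q_j(m)=\sum_{k\ge1}q_k|\hat m(\chi_k)|^2$. Define a positive semidefinite operator $T$ on $L^2(\nu)$ by

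$$
\langle Tz,z\rangle_\nu=\sum_{k\ge d}q_k|\langle z,\chi_k\rangle_\nu|^2 .
$$

Since $|\chi_k|=1$, Lemma 1(b) gives $\operatorname{tr}T=\sum_{k\ge d}q_k\le K\lambda p_jd$.

Let $H$ be spanned by $\chi_0,\dots,\chi_{d-1}$ and the $\lfloor\gamma d\rfloor$ leading eigenvectors of $T$ (all of them if there are fewer). For $z\perp H$ in $L^2(\nu)$,

$$
Q_j(z\nu)=\langle Tz,z\rangle_\nu\le\frac{K\lambda p_j}\gamma\|z\|_\nu^2. \tag{8}
$$

Apply Lemma 2 with $M=2d$, and let $P$ be the orthogonal projection onto $H$ in $L^2(\nu')$. None of these objects depends on $\tau$. Put

$$
w=\psi^\tau-P\psi^\tau,\qquad u_\tau=\operatorname{Re}(\beta w).
$$

Then $\beta w\perp H$ in $L^2(\nu)$. In particular $\nu(u_\tau)=0$.

*The penalty.* We have $\|\beta w\|_\nu^2\le\|w\|_{\nu'}^2\le\|\psi^\tau\|_{\nu'}^2$. By (7), the last quantity has mean at most $1/d$. Now (8) proves the second assertion.

*The projection.* Let $\Gamma$ and $\Gamma'$ be the Gram matrices of $\chi_0,\dots,\chi_{2d-1}$ in $L^2(\nu)$ and $L^2(\nu')$. Then $\Gamma'\preceq\Gamma$. The third term of (3) gives

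$$
\|\Gamma-\mathrm{Id}\|_{HS}^2=\sum_{\chi\ne1}r_j(\chi)|\hat\nu(\chi)|^2\le d\gamma^2 .
$$

The rank of $P$ is at most $M_0=d+\lfloor\gamma d\rfloor\le2d$. By Ky Fan's maximum principle, $\sum_{k<2d}\|P\chi_k\|_{\nu'}^2$ is at most the sum of the $M_0$ largest eigenvalues of $\Gamma'$. This sum is at most

$$
M_0+\sqrt{M_0d}\,\gamma\le d+3\gamma d.
$$

Each term with $k<d$ equals $\nu'(G)\ge1-\gamma$. Orthogonality of the characters in the variable $\tau$ therefore gives

$$
\mathrm E\|P\psi^\tau\|_{\nu'}^2=\frac1{d^2}\sum_{k=d}^{2d-1}\|P\chi_k\|_{\nu'}^2\le\frac{4\gamma}d. \tag{9}
$$

By Lemma 2, $\|u_\tau\|_\infty\le1+\sqrt{2d/\gamma}\,\|P\psi^\tau\|_{\nu'}$. Together with (9), this proves the first assertion.

*The correlation.* The function $g^\tau-h^\tau$ belongs to $H$, and $g$ is real. Hence $\nu(u_\tau g^\tau)=\operatorname{Re}\langle h^\tau,w\rangle_{\nu'}$, that is,

$$
\frac{\nu(u_\tau g^\tau)}b=\mu(f)+(\nu-\mu)(f^\tau)-(\nu-\nu')(f^\tau)-\frac1b\operatorname{Re}\langle h^\tau,P\psi^\tau\rangle_{\nu'} .
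$$

The first term is at least $1$. By (7) and the second term of (3), the second has mean absolute value at most $\gamma$. For the third this mean is at most $\gamma\|f\|_1\le K\gamma$. For the fourth, by (7) and (9), it is at most $b^{-1}\|h\|_2\sqrt{4\gamma/d}\le K\sqrt\gamma$. ∎

### Proof of Theorem 1

By (B) we may condition on the noise and regard it as fixed. For a sufficiently large absolute constant $K_1$, put

$$
\gamma=\delta^2/K_1,\qquad B=\sqrt{K_1/\delta},\qquad \lambda=8C/\gamma^2 .
$$

Thus $K_0=8K_1^2$. Let $\nu_j$ be a maximizer in the definition of $F_j(v)$. It does not depend on $\tau$.

*Step 1: the penalties telescope.* Let $j^-$ be the predecessor of $j$ in $\mathcal D$. For the first element of $\mathcal D$, define $F_{j^-}(v)=\max v-\mu(v)\le2C$. Substituting $\nu_j$ into the maximum that defines $F_{j^-}(v)$ gives

$$
F_{j^-}(v)\ge F_j(v)+\lambda p_jA_j(\nu_j-\mu).
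$$

All the $F_j$ are non-negative, as is seen by taking $\nu=\mu$. Summation yields

$$
\sum_{j\in\mathcal D}p_jA_j(\nu_j-\mu)\le\frac{2C}\lambda=\frac{\gamma^2}4. \tag{10}
$$

*Step 2: the slope at the true parameter is small.* Put

$$
\xi=\sum_{j\in\mathcal D}\frac{\sqrt{p_j}}{b_j}(\nu_j-\mu)(g^\tau).
$$

Apply (7), then the Cauchy–Schwarz inequality with Lemma 1(c), and then (10):

$$
\mathrm E\xi^2=\sum_{k\ge1}\Big|\sum_j\sqrt{p_j}\,\frac{c_k}{b_j}\hat\nu_j(\chi_k)\Big|^2
\le K\sum_jp_j\sum_{k\ge1}\omega\Big(\frac{c_k}{b_j}\Big)|\hat\nu_j(\chi_k)|^2\le K\gamma^2 .
$$

For large $K_1$ it follows that $|\xi|\le1/(8B)$ with probability at least $1-\delta/2$.

*Step 3: most scales admit a perturbation.* By (10), the indices with $A_j(\nu_j-\mu)>\gamma^2$ have total $p$-weight at most $1/4$. For each remaining index, take the function $u=u_\tau$ of Lemma 3. Call this index *successful* if

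$$
\|u\|_\infty\le B,\qquad Q_j(u\nu_j)\le\frac{B^2\lambda p_j}{\gamma d_j},\qquad \nu_j(ug^\tau)\ge\frac{b_j}2 .
$$

By Markov's inequality, each such index fails with probability at most $K/B^2+K\sqrt\gamma\le\delta/8$. Applying Markov's inequality to the total weight of the failures, we find that the successful indices have weight at least $1/2$ with probability at least $1-\delta/2$.

*Step 4: the criterion grows.* For every $j$ and every real $x$, substitution of $\nu_j$ gives

$$
F_j(v+xg^\tau)\ge F_j(v)+x(\nu_j-\mu)(g^\tau).
$$

Suppose that $j$ is successful. Then $(1+au)\nu_j$ is a probability for all $|a|\le1/B$. Along this segment the objective defining $F_j(v)$ is quadratic in $a$ and is maximal at $a=0$. So it equals $F_j(v)-a^2Q_j(u\nu_j)$. Choosing $a=\operatorname{sign}(x)\sqrt{p_j}/B$, we obtain

$$
F_j(v+xg^\tau)\ge F_j(v)+x(\nu_j-\mu)(g^\tau)+\frac{|x|\sqrt{p_j}\,b_j}{2B}-\frac{\lambda p_j^2}{\gamma d_j}.
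$$

Multiply these inequalities by $\sqrt{p_j}/b_j$, sum over $j$, and use $p_j^{3/2}/s_j=Z^{-3/2}$. With probability at least $1-\delta$, simultaneously for all $x$,

$$
W(v+xg^\tau)-W(v)\ge x\xi+\frac{|x|}{4B}-\frac\lambda{\gamma Z^{3/2}}\ge\frac{|x|}{8B}-\frac\lambda{\gamma Z^{3/2}} .
$$

At $x=\theta_*-\hat\theta$ the left side is non-positive, by (4). Hence $|\hat\theta-\theta_*|\le8B\lambda/(\gamma Z^{3/2})$. Lemma 1(a) now gives (5). ∎

### Proof of Theorem 2

Put $e_i=\theta_i-\theta_*$. Changing the sign of the input, with the noise fixed, changes the sign of the error of (4). Therefore, given the earlier periods and the current noise, $e_i$ is symmetric, and $|e_i|>\rho$ has probability at most $\delta_0$.

The probability that $|e_i|>\rho$ for more than $N/4$ indices is at most $2^N\delta_0^{N/4}=2^{-7N}\le\delta/2$. Exclude this event, and consider the non-increasing function $\Sigma(x)=\sum_i\operatorname{clip}(e_i-x)$. We have $|\Sigma(0)|\le7N\rho/4$, and for $0\le x\le3\rho$,

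$$
\Sigma(x)\le\Sigma(0)-\tfrac34Nx,\qquad \Sigma(-x)\ge\Sigma(0)+\tfrac34Nx .
$$

So every root lies in $(-3\rho,3\rho)$ and has absolute value at most $4|\Sigma(0)|/(3N)$.

The terms of $\Sigma(0)$ are martingale differences bounded by $4\rho$. By the Azuma–Hoeffding inequality, $|\Sigma(0)|\le4\rho\sqrt{2N\ln(4/\delta)}$ with probability at least $1-\delta/2$. ∎

### Proof of Theorem 3

We use Le Cam's two-point method with the classical density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$; see [20].

**Lemma 4.** *Suppose that finitely many variables $\eta_l=\xi_l+\theta a_l$ are observed in turn, where the $\xi_l$ are independent with density $p$. Each $a_l$ may depend on the earlier observations and on an independent randomization. Assume that always $\sum a_l^2\le A^2$ and $a_l^2\le A^2/N$. Let $64^{-N}\le\delta\le1/8$ and put*

$$
\theta'=A^{-1}\sqrt{\ln(1/\delta)/20}.
$$

*Then, at $\theta=0$ or at $\theta=\theta'$, any estimate has error at least $\theta'/2$ with probability greater than $\delta$.*

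*Proof.* Since $\int((\sqrt p)')^2=\pi^2/4$, the affinity $\mathcal A(a)=\int\sqrt{p(x)p(x-a)}\,dx$ satisfies

$$
\mathcal A(a)\ge1-\pi^2a^2/8\ge e^{-\pi^2a^2/4}\qquad(|a|\le1/2).
$$

The assumptions give $|\theta'a_l|\le1/2$. Fix the randomization. The function

$$
\prod_l\frac{\sqrt{p(\eta_l)p(\eta_l-\theta'a_l)}}{\mathcal A(\theta'a_l)}
$$

has integral $1$, as one sees by integrating from the last variable to the first. Hence the two joint distributions have affinity at least $\exp(-\pi^2\theta'^2A^2/4)\ge\delta^{1/8}$.

The two error probabilities of any test add up to at least half the squared affinity, and this remains true after averaging over the randomization. So one of them is at least $\delta^{1/4}/4>\delta$. ∎

Let $\Phi_d$ be the Fejér kernel on $\mathbf R/\mathbf Z$, with Fourier coefficients $(1-|k|/d)_+$. Put $V_d=2\Phi_{2d}-\Phi_d$. For $0\le l<4d_j$ define

$$
x_{jl}=\frac l{4d_j},\qquad e_{jl}(x)=\frac{V_{d_j}(x-x_{jl})}{4d_j}.
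$$

The nodes $x_{jl}$ integrate exactly all trigonometric polynomials of degree less than $4d_j$. It follows that $\sum_l|e_{jl}(x)|\le3$. It also follows that every real trigonometric polynomial $P$ of degree less than $d_j$ satisfies

$$
P=\sum_lP(x_{jl})e_{jl},\qquad \sum_lP(x_{jl})^2=4d_j\int_0^1P^2 .
$$

Discard the indices with $\mathcal E_j=0$. Put $q_j=(2^j\mathcal E_j)^{1/3}/J(g)^{2/3}$, so that $\sum q_j=1$. In each period take an independent copy of the noise

$$
v_t=\frac C3\sum_jq_j\sum_l\xi_{jl}\,e_{jl}(t/n),
$$

where the $\xi_{jl}$ are independent with density $p$ and independent of the inputs. Then $|v_t|\le C$.

Split the input into octaves: $\phi_t=\sum_jP_j(t/n)$, where $P_j$ is real, has degree less than $d_j$, and $\int P_j^2\le\mathcal E_j$. The frequency $n/2$, if present, is represented by a cosine. The output is a fixed linear function of the variables $\xi_{jl}+\theta_*a_{jl}$, where

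$$
a_{jl}=\frac{3P_j(x_{jl})}{Cq_j},\qquad
\sum_{j,l}a_{jl}^2\le\frac{36}{C^2}\sum_j\frac{2^j\mathcal E_j}{q_j^2}=\frac{36J(g)^2}{C^2}.
$$

Apply Lemma 4 with $A^2=36NJ(g)^2/C^2$. Its conclusion holds on average over the noise, and hence for some non-random realization.

If $g$ is low-pass, then $|\hat g(k)|\le c_{|k|}$ for $k\ne0$. So $(2^j\mathcal E_j)^{1/3}\le(2^jc_{2^{j-1}})^{2/3}$ for $j\ge1$. Summing and using the monotonicity of $c_k$ gives $J(g)\le KI(g)$. ∎

## 5 Examples and applications

### A case where linear algorithms fail

For $a\ge0$ consider the low-pass waveform

$$
g_n(t)=\sum_{1\le k<n/2}\frac{\cos(2\pi kt/n)}{k\ln^a(k+1)}.
$$

By the Corollary, uniformly consistent estimation from one period is possible exactly when $a\le3/2$.

In that case it is also possible in mean square. Project the estimate onto the interval $\{\theta:\|y-\theta\phi\|_\infty\le C\}$, which contains $\theta_*$ and has length at most $2C/c_1$. On the other hand, Remark 1 shows that for $a>1$ the worst-case mean square error of every linear estimate stays away from zero.

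### Inputs with few switches

Let the model (2) be observed at times $0,\dots,n-1$. Allow any design with $|\phi_t|\le1$ whose input changes at most $S$ times. The design may use randomization and past outputs.

Let $\Delta(n,S,\delta)$ be the infimum of the errors that a design and an estimate can guarantee with probability $1-\delta$, for all $\theta_*$ and all non-random noises bounded by $C$.

**Theorem 4.** *Let $1\le S\le n$ and $8^{-S}\le\delta\le1/8$.* **Then***, up to absolute constant factors,*

$$
\Delta(n,S,\delta)\asymp C\sqrt{\frac{\ln(1/\delta)}{S\ln^3(en/S)}} .
$$

*This order is attained by an input with values $\pm1$, drawn before the experiment.*

*Proof.* For the upper bound, take $N=\lceil S/2\rceil$ blocks of length $m=\lfloor n/N\rfloor$, and keep the input constant after the last block. Let $g$ be the square wave on $\mathbf Z_{2m}$, equal to $1$ on $\{0,\dots,m-1\}$ and to $-1$ elsewhere. In block $i$ apply the first $m$ values of $\varepsilon_ig^{\tau_i}$. This uses at most $2N-1\le S$ switches.

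Extend the observations of each block by $y_{t+m}=-y_t$. The extended data satisfy (C). At odd frequencies,

$$
|\hat g(k)|=\frac1{m|\sin(\pi k/(2m))|}.
$$

Thus $c_k\ge1/(\pi k)$ for $k\le m$, and $I(g)\ge\pi^{-1}\ln^{3/2}(m+1)$. Theorem 2 gives the upper bound.

For the lower bound we use a bounded version of the multiscale noise found in [7] and in the binary tree mechanism described in [9]. Put $\ell=\lfloor\log_2(n/S)\rfloor$. Let $L$ run over the dyadic intervals of lengths $1,2,\dots,2^\ell$ that start before time $n$. Take

$$
v_t=\frac C{\ell+1}\sum_{L\ni t}\xi_L ,
$$

with independent $\xi_L$ of density $p$.

For the longest intervals put $\beta_L=\phi_{\min L}$. For any other interval, with parent $L'$, put $\beta_L=\phi_{\min L}-\phi_{\min L'}$. Then $\phi_t=\sum_{L\ni t}\beta_L$ and $|\beta_L|\le2$. There are at most $2S$ longest intervals. At every other level at most $S$ coefficients are non-zero, since each requires a switch inside its own parent.

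The outputs are functions of the variables $\xi_L+\theta_*a_L$, where $a_L=(\ell+1)\beta_L/C$. Reveal these variables in increasing order of $\min L$. Then each $a_L$ is determined by the earlier variables and the randomization. Lemma 4 applies with $N=S$ and $A^2=4S(\ell+1)^3/C^2$. ∎

In particular, one switch at a random time gives an error of order $C\ln^{-3/2}n$ at any fixed confidence level. For the same design, Remark 1 shows that linear estimates have worst-case root mean square error at least of order $C/\ln n$.

### Signed sums of translates

Theorem 1 also has a consequence that involves no statistics.

**Theorem 5.** *Let $g$ be a non-constant real function on a finite abelian group of order $n$, and let $N=n^2$.* **Then** *there are shifts $\tau_1,\dots,\tau_N$ such that, for all signs $\varepsilon_1,\dots,\varepsilon_N$,*

$$
\max_{i\le N}\Big\|\sum_{l\le i}\varepsilon_lg^{\tau_l}\Big\|_\infty\ge\frac{I(g)}K .
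$$

*Proof.* Take $\delta=2^{-10}$ and $C=I(g)/K$, with $K$ so large that the right side of (5) is less than $1/2$. Choose the shifts independently and uniformly. Fix the signs, and let $z_i$ be the partial sums, with $z_0=0$.

Suppose that $\|z_i\|_\infty\le C$ for all $i$. For the input $g^{\tau_i}$, the output $z_i$ has two explanations:

$$
(\theta_*,v)=(\varepsilon_i,z_{i-1})\qquad\text{and}\qquad(\theta_*,v)=(0,z_i).
$$

Say that an explanation *fails* if its noise is bounded by $C$ and the estimate (4) differs from its parameter by at least $1/2$. At each step at least one explanation fails. So one of the two kinds fails at least $N/2$ times.

The vector $z_{i-1}$ depends only on the earlier shifts. By Theorem 1, at least $N/2$ failures of the first kind have probability at most $2^N\delta^{N/2}$.

For the second kind, fix a possible value $z$ of $z_N$. There are at most $(2N+1)^n\le4^N$ such values. Replace $z_i$ by $z-\sum_{l>i}\varepsilon_lg^{\tau_l}$, which equals $z_i$ when $z_N=z$ and depends only on the later shifts. Revealing the shifts in reverse order gives the same probability bound.

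A union bound over the signs and over $z$ shows that some signing keeps all partial sums bounded by $C$ with probability at most $2(16\sqrt\delta)^N=2^{1-N}<1$. ∎

For example, let $g$ be the indicator of $\{0,\dots,m-1\}^r$ in $\mathbf Z_{2m}^r$, with $r$ fixed. It has distinct harmonics with amplitudes at least $(2\pi)^{-r}/(k_1\cdots k_r)$, where $1\le k_i\le m$. For $2\le R\le m$, the number of such tuples with product at most $R$ is of order $R\ln^{r-1}R$. Hence $c_k\gtrsim k^{-1}\ln^{r-1}k$ for $k\le m$, and

$$
I(g)\gtrsim\ln^{r+1/2}m .
$$

Each value of a partial sum in Theorem 5 is a signed count of the points $(\tau_l,l)\in\mathbf R^{r+1}$ in a disjoint union of at most $2^r$ boxes. So this special case recovers the lower bound $\ln^{d-1/2}N$ in Tusnády's problem in dimension $d=r+1$. That bound is due to [11], [12], [13], and it matches the upper bound of [17].

## 6 Conclusion

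Under arbitrary bounded noise that does not depend on the shift, one random shift of any test signal identifies a scalar parameter with error $O(C/I(g))$ at a fixed confidence level. For low-pass signals this order is optimal, and further randomization of the Fourier phases does not improve it. The same algorithm, combined over periods, attains the optimal order under a limit on the number of switches, even in comparison with feedback designs.

For other spectra, Theorems 1 and 3 give upper and lower bounds that need not coincide. Remark 2 shows that an exact formula for all waveforms would have to use the positions of the harmonics as well as their amplitudes. The absolute constants and the power of $\delta$ in Theorem 1 have not been optimized, and the algorithm has not been tested numerically.
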